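\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\eps{\varepsilon}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\calE{{\mathcal E}}
\def\calA{{\mathcal A}}
\def\calK{{\mathcal K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Limits of accuracy of the dynamical systems method
for linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnote{key words: ill-posed problems, dynamical systems method (DSM),
lower bounds, source conditions, logarithmic integral, characteristic functions}
Ramm's method $\dot u=i(A+ia(t))u-if_\delta$ is studied for a selfadjoint
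operator $A$ with nonclosed range and a bounded continuous source function.
Its best worst-case error is found, up to absolute constants, over all
dampings $a\geq0$ and over all nonincreasing ones. The lower bounds hold for
every rule of choosing the damping and the stopping time. For differentiation
of periodic functions analytic in a strip the two errors are of the orders
$\delta\ell\log\ell$ and $\delta\ell^{3/2}$, where $\ell=\log(1/\delta)$,
while the optimal order is $\delta\ell$.
\end{abstract}

\section{Introduction}\label{S:1}

This paper determines how accurate the dynamical systems method (DSM) of Ramm
\cite[Sections 2 and 3]{R} can be made by the choice of its free parameters.

Let $A$ be a selfadjoint operator, possibly unbounded, in a complex Hilbert
space $H$. One wants the minimal-norm solution $y$ of the equation $Au=f$ and
knows an element $f_\delta$ with $\|f_\delta-f\|\leq\delta$. The method
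approximates $y$ by the value at some time $t$ of the solution $u=u_{a,\delta}$
to the problem
\be\label{dsm}
\dot u=i(A+ia(t))u-if_\delta,\qquad u(0)=0,
\ee
which is understood in the sense of Duhamel's formula. Any locally integrable
function $a:[0,\infty)\to[0,\infty)$ will be called a {\it damping}.
Convergence as $\delta\to0$, with a suitable stopping time, is proved in
\cite{R} for suitable constants $a=a(\delta)$ and for dampings such that
\be\label{ramm}
0<a(t)\searrow0,\qquad a'+a^2\in L^1(0,\infty),\qquad
\int_0^\infty a\,dt=\infty.
\ee
For constant $a$ and $y$ in the range of $A$, the rate $O(\delta^{1/2})$ is
obtained there.

The stationary point $(A+ia)^{-1}f_\delta$ of \eqref{dsm} is the Lavrentiev
approximation for the accretive operator $-iA$. Plato \cite{Pl} proved that,
for bounded nonsurjective accretive operators, this approximation has the error
$o(\delta^{1/2})$ only if $y=0$. With variable $a$, problem \eqref{dsm} is a
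Tikhonov-regularized, or anchored, monotone flow. For exact data its
convergence is studied in \cite{CPS}, and the decay of its residual in
\cite{SPR}, \cite{BN}. Sharp rates with noisy data are known for several flows
built from $A^*A$, see \cite{BDES}. To our knowledge, the best accuracy of
\eqref{dsm} over all dampings, or over the dampings \eqref{ramm}, has not been
found before.

We work under the following assumption.

{\bf Assumption} A): {\it The range of $A$ is not closed, that is, the set
$\Sigma$ of nonzero points of the spectrum of $|A|$ accumulates at $0$. The
source function $\varphi$ is bounded and continuous on $[0,\infty)$, positive
on $(0,\infty)$, and $\varphi(0)=0$.}

A pair $(y,f_\delta)$ is called {\it admissible} if
\[
y=\varphi(|A|)\psi\in D(A),\qquad \|\psi\|\leq1,\qquad
\|f_\delta-Ay\|\leq\delta.
\]
Let us recall the standard benchmark (cf.\ \cite{MP}). The least worst-case
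error over admissible pairs that any method can have lies between $\eps_0$ and
$2\eps_0$, where
\be\label{eps0}
\eps_0(\delta):=\sup_{\sigma\in\Sigma}\min\{\varphi(\sigma),\delta/\sigma\}.
\ee
For the upper bound one inverts $A$ on the spectral set
$|\lambda|\varphi(|\lambda|)>\delta$ and discards the rest of $f_\delta$. For
the lower bound one uses the pairs $(\pm y,0)$, where $y$ is an approximate
eigenvector of $|A|$.

We find the analogues of \eqref{eps0} for the DSM. If the damping is adapted to
$\delta$, then $\delta^{1/2}$ is not a barrier: dampings \eqref{ramm} give all
the usual H\"older rates. For very smooth solutions, however, there can be a
loss which no damping removes. Its size depends on the fine structure of
$\Sigma$, and monotonicity of $a$ can increase it.

The main results are stated in Section 2 and proved in Sections 3--5. In
Section 6 they are applied to numerical differentiation. In Section 7 we find
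the operators for which monotone dampings lose at most a constant factor.
Throughout, $c$ and $C$ are positive absolute constants which may change from
line to line, and $U\asymp V$ means $cV\leq U\leq CV$.

\section{Best accuracy of the DSM}\label{S:2}

Let $\calA_1$ be the set of all dampings and $\calA_2$ the set of nonincreasing
ones. For $\nu=1,2$ put
\[
\calE_\nu^+(\delta)=\inf_{a\in\calA_\nu,\,t\geq0}\ \sup_{(y,f_\delta)}
\|u_{a,\delta}(t)-y\|,\qquad
\calE_\nu^-(\delta)=\sup_{(y,f_\delta)}\ \inf_{a\in\calA_\nu,\,t\geq0}
\|u_{a,\delta}(t)-y\|,
\]
with suprema over admissible pairs. In $\calE_\nu^+$ the parameters are chosen
a priori, from $A$, $\varphi$ and $\delta$. In $\calE_\nu^-$ they may also
depend on $f_\delta$ and even on $y$. Thus a lower bound for $\calE_\nu^-$
applies to every discrepancy principle and every feedback rule.

For $\eps>0$ we write $M=\eps/\delta$ and
\be\label{omega}
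\omega(\lambda)=\min\Big\{1,\ \inf_{\sigma\in\Sigma}
\Big(\frac{\eps}{\varphi(\sigma)}+M|\lambda-\sigma|\Big)\Big\},\qquad
\lambda\geq0.
\ee
Let $\eps_1(\delta)$ be the infimum of those $\eps>0$ for which
\be\label{cond1}
\frac2\pi\int_0^\infty\log\frac1{\omega(\lambda)}\,
\frac{d\lambda}{\lambda^2}\leq M.
\ee
These $\eps$ form a half-line, which contains $\sup\varphi$.

\begin{theorem}\label{T:1}
Under Assumption {\rm A)}, for every $\delta>0$,
\[
c\,\eps_1(\delta)\leq\calE_1^-(\delta)\leq\calE_1^+(\delta)
\leq C\eps_1(\delta).
\]
\end{theorem}

For monotone dampings the integral is replaced by a series. Let $J_k=[k-1,k]$,
$k\geq1$, and let $n_k$ be the least degree of a monic complex polynomial $p_k$
such that
\be\label{pk}
\varphi(\sigma)\,|p_k(M\sigma)|\leq\eps\qquad
\text{for all $\sigma\in\Sigma$ with $M\sigma\in J_k$}.
\ee
The polynomial $1$ is allowed. The number $n_k$ is finite, since
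$|x-k+\frac12|^n\leq2^{-n}$ on $J_k$. Let $\eps_2(\delta)$ be the infimum of
those $\eps>0$ for which
\be\label{cond2}
\sum_{k=1}^\infty\frac{n_k}{k^2}<1.
\ee

\begin{theorem}\label{T:2}
Under Assumption {\rm A)}, for every $\delta>0$,
\[
c\,\eps_2(\delta)\leq\calE_2^-(\delta)\leq\calE_2^+(\delta)
\leq C\eps_2(\delta).
\]
The upper bound is achieved by a damping which satisfies \eqref{ramm} and
depends on $\Sigma$, $\varphi$ and $\delta$.
\end{theorem}

In particular, $\eps_0\leq C\eps_1$ and $\eps_1\leq C\eps_2$.

The proofs rest on reading the damping backwards in time as a hazard rate. For
a random variable $X\geq0$ put $r_X(\lambda)=\E e^{i\lambda X}$. We say that
$X$ has the hazard rate $h$ if $\PP(X>x)=\exp(-\int_0^xh)$ for all $x\geq0$.
Given $a$ and $t$, define $X=X_{a,t}\in[0,t]$ by
\be\label{S}
S(x):=\PP(X>x)=\exp\Big(-\int_0^xa(t-s)\,ds\Big),\qquad 0\leq x<t.
\ee
By Duhamel's formula $u_{a,\delta}(t)=g(A)f_\delta$, where
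\[
g(\lambda)=-i\int_0^te^{i\lambda x}S(x)\,dx=\frac{1-r_X(\lambda)}{\lambda}.
\]
Hence
\be\label{err}
u_{a,\delta}(t)-y=-r_X(A)y+g(A)(f_\delta-Ay).
\ee
The functions $|r_X|$ and $|g|$ are even, and $|g|\leq\E X$. So, for admissible
pairs,
\be\label{errbound}
\|u_{a,\delta}(t)-y\|\leq\sup_\Sigma\varphi|r_X|+\delta\,\E X.
\ee
One has to make $r_X$ small on $\Sigma$ while keeping $\E X$ small. The
obstruction is that $r_X$ is bounded and analytic in the upper half-plane. If
$a$ is monotone, then $r_X$ is also bounded by an absolute constant down to the
line $\im\lambda=-c/\E X$. The main work is to show that positivity of the law
of $X$, and monotonicity of its hazard rate, create no further obstruction.

\section{Lower bounds}\label{S:3}

The first lemma is a classical property of the logarithmic integral, related to
Bode's integral in control theory.

\begin{lemma}\label{L:1}
If $X\geq0$, then
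$\frac2\pi\int_0^\infty\log(1/|r_X(\lambda)|)\,\lambda^{-2}d\lambda\leq\E X$.
\end{lemma}

\begin{proof}
Jensen's inequality and the Poisson inequality for bounded analytic functions
(see \cite[Chapter III]{K}) give, for $b>0$,
\[
-b\,\E X\leq\log r_X(ib)\leq
\frac2\pi\int_0^\infty\frac{b\log|r_X(\lambda)|}{\lambda^2+b^2}\,d\lambda.
\]
Divide by $-b$, let $b\to0$ and use monotone convergence.
\end{proof}

The second lemma produces one admissible pair which is bad for all dampings and
all times at once. Let $\calK_1$ be the set of laws on $[0,\infty)$ with
$\E X\leq M$, and $\calK_2\subset\calK_1$ the set of those with
$\E e^{X/M}\leq2$. Both sets are convex and weakly compact.

\begin{lemma}\label{L:2}
Let $\nu\in\{1,2\}$ and $M=\eps/\delta$. If no law in $\calK_\nu$ satisfies
\be\label{small}
\varphi|r_X|\leq\eps\quad\text{on }\Sigma,
\ee
then $\calE_\nu^-(\delta)\geq\eps/2160$.
\end{lemma}

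\begin{proof}
{\it Choice of $y$.} By compactness there are distinct points
$\sigma_1,\dots,\sigma_n\in\Sigma$ such that
$\max_j\varphi(\sigma_j)|r_X(\sigma_j)|>\eps$ on $\calK_\nu$. The sum
$\sum_j\theta_j\varphi(\sigma_j)^2|r_X(\sigma_j)|^2$ is continuous, convex in
the law and linear in $\theta$. By the minimax theorem there are
$\theta_j\geq0$, $\sum\theta_j=1$, for which this sum exceeds $\eps^2$ on all
of $\calK_\nu$.

On $\calK_\nu$ the functions $r_X$ are $M$-Lipschitz. So there are disjoint
compact intervals $\Delta_j\subset(0,\infty)$, centered at $\sigma_j$, on which
all the functions $\varphi|r_X|$ oscillate by at most $\eps/2$. Take unit
vectors $\psi_j$ in the spectral subspaces of $|A|$ for $\Delta_j$ and put
$y=\varphi(|A|)\sum\sqrt{\theta_j}\,\psi_j$. Then
\be\label{bad}
\|r_X(A)y\|\geq\eps/2\qquad\text{for all laws in }\calK_\nu.
\ee

{\it Choice of $f_\delta$.} Take $s_k\in\Sigma$, $k\geq1$, such that
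$s_{k+1}\leq s_k/16$, the point $2s_1$ lies to the left of all $\Delta_j$, and
$Ms_1\|y\|\leq\eps/8$. Let $\xi_k$ be a unit vector in the spectral subspace of
$|A|$ for $[s_k/2,2s_k]$, and put $f_\delta=Ay+\delta\sum_k2^{-k}\xi_k$. The
pair $(y,f_\delta)$ is admissible.

Suppose that $\|u_{a,\delta}(t)-y\|\leq\delta B$, where $B:=M/2160$, for some
$a\in\calA_\nu$ and $t\geq0$. Let $X=X_{a,t}$. The spectral subspaces used
above are mutually orthogonal. So \eqref{err} gives $\|r_X(A)y\|\leq\delta B$
and $\|g(A)\xi_k\|\leq2^kB$. Hence $|g(\lambda_k)|\leq2^kB$ for some
$\lambda_k\in[s_k/2,2s_k]$, and therefore
\be\label{trig}
\E(1-\cos\lambda_kX)\leq2^kB\lambda_k,\qquad
|\E\sin\lambda_kX|\leq2^kB\lambda_k.
\ee

{\it A bound for the truncated mean.} Put $T_k=\pi/\lambda_k$, so that
$T_{k+1}\geq4T_k$, and $V=\sup_k2^{-k}\E[X;X\leq T_k]\leq t$. Then
\be\label{tail}
T_k\PP(X>T_k)\leq\sum_{j\geq k}\frac{T_k}{T_j}\,\E[X;T_j<X\leq T_{j+1}]
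\leq2^{k+2}V.
\ee
Since $\sin^2x\leq2(1-\cos x)$, the Cauchy inequality, \eqref{trig} and
\eqref{tail} yield
\[
\E[\,|\sin\lambda_kX|;X>T_k]\leq2^{k+1}\lambda_k\sqrt{VB}.
\]
On $[0,\pi]$ one has $x\leq2(\sin x+1-\cos x)$. Apply this to $x=\lambda_kX$ on
the event $X\leq T_k$ and use \eqref{trig} and the last estimate. The result is
$V\leq4B+4\sqrt{VB}$, whence $V\leq24B$. By \eqref{tail}, the variable
$X'=\min(X,T_1)$ satisfies
\[
\E X'\leq2V+8V\leq M/9.
\]
So the law of $X'$ is in $\calK_1$.

If $a$ is nonincreasing, then by \eqref{S} the function $S_1(x)=\PP(X'>x)$
satisfies $S_1(x+x')\leq S_1(x)S_1(x')$, a familiar property of increasing
hazard rates (see \cite{BP}). Markov's inequality gives $S_1(2M/9)\leq\frac12$,
so $S_1(x)\leq2e^{-3x/M}$ and
\[
\E e^{X'/M}=1+\frac1M\int_0^\infty e^{x/M}S_1(x)\,dx\leq2.
\]
Thus \eqref{bad} applies to $X'$ for both values of $\nu$. Finally,
$|r_X-r_{X'}|\leq2\PP(X>T_1)\leq2\E X'/T_1\leq2Ms_1$. Hence
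$\|r_X(A)y\|\geq\eps/4>\delta B$, a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T:1}]
If a law in $\calK_1$ satisfies \eqref{small}, then $|r_X|\leq\omega$, because
$r_X$ is $M$-Lipschitz. By Lemma \ref{L:1}, condition \eqref{cond1} holds. So
Lemma \ref{L:2} applies to every $\eps<\eps_1(\delta)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T:2}]
Let a law in $\calK_2$ satisfy \eqref{small}, and let $K=128$. By Lemma
\ref{L:2} it is enough to show that \eqref{cond2} holds with $K\eps$, $KM$ in
place of $\eps$, $M$.

Put $Y=X/(KM)$ and $F=2^{-8/K}r_Y$. Since $\E e^{KY}\leq2$, we have
$\E Y\leq1/K$ and $\E e^{8Y}\leq2^{8/K}$. So $F(x)$ is analytic and
$|F(x)|\leq1$ for $\im x\geq-8$. Let $l_k$ be the minimum of $\log(1/|F|)$ on
$J_k$, attained at $x_k$. Lemma \ref{L:1} gives
\be\label{lk}
\sum_k\frac{l_k}{k^2}\leq\frac{\pi}{2K}+\frac{8\log2}{K}\cdot\frac{\pi^2}6
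\leq\frac{11}K.
\ee
Let $q$ be the monic polynomial whose zeros are those of $F$ in the disc
$|x-x_k|<4$, with multiplicities, and let $d=\deg q$. Let $\Pi$ be the Blaschke
product with these zeros for the disc $|x-x_k|<8$. Then $|F/\Pi|\leq1$ there.
So $e^{-l_k}\leq|\Pi(x_k)|\leq2^{-d}$, that is, $d\leq l_k/\log2$.

The function $\log|\Pi/F|$ is harmonic and nonnegative for $|x-x_k|<4$ and is
at most $l_k$ at $x_k$. By Harnack's inequality it is at most $2l_k$ on $J_k$.
Also $|\Pi|\geq16^{-d}|q|$ on $J_k$. Therefore $|F|\geq2^{-9l_k}|q|$ on $J_k$.
The monic polynomial
\[
p_k(x)=q(x)(x-k+\tfrac12)^{\lfloor9l_k\rfloor}
\]
has degree at most $11l_k$, and $|p_k|\leq2|r_Y|$ on $J_k$. If
$\sigma\in\Sigma$ and $KM\sigma\in J_k$, then
$\varphi(\sigma)|p_k(KM\sigma)|\leq2\varphi(\sigma)|r_X(\sigma)|\leq K\eps$.
By \eqref{lk}, the sum in \eqref{cond2} is at most $121/128$.
\end{proof}

\section{Characteristic functions with a given majorant}\label{S:4}

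This Section is devoted to a converse of Lemma \ref{L:1}.

\begin{theorem}\label{T:3}
Let $M>0$, and let $\omega:[0,\infty)\to(0,1]$ be any $M$-Lipschitz function
satisfying \eqref{cond1}. Then there is a random variable $X\geq0$ such that
$\E X\leq CM$ and $|r_X|\leq2\omega$ on $[0,\infty)$.
\end{theorem}

Analytic functions with a given majorant are classical, but we need the
transform of a {\it positive} measure with a controlled mean. The next lemma
supplies it. The idea of gaining positivity by a multiplier goes back to
Poincar\'e \cite{P}; see \cite{BE} for its saddle point treatment in the case
of polynomials. What matters here is that the mean is linear in $L$, although
the derivatives may be as large as $e^L$. Let
\[
Q=\{z:\ |\re z|\leq1,\ 1\leq|\im z|\leq5\}.
\]

\begin{lemma}\label{L:3}
Let $L\geq1$. Let $\Theta$ be analytic outside $Q$, including $\infty$, and in
a neighborhood of the half-plane $\re z\geq0$. Assume that $\Theta$ is real on
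the real axis and that
\begin{itemize}
\item[\rm(i)] $|\Theta(z)|\leq1$ for $\re z\geq0$;
\item[\rm(ii)] $\big|\log|\Theta(z)|\big|\leq L/\dist(z,Q)$ for $z\notin Q$;
\item[\rm(iii)] $|\Theta^{(p)}(i\tau)|\leq e^L$ for real $\tau$ and
$1\leq p\leq4$.
\end{itemize}
Then there is a random variable $X\geq0$ such that $\E X\leq CL$ and
\[
|\E e^{-zX}|\leq|\Theta(z)|\qquad\text{for }z\in Q,\ \re z\geq0.
\]
\end{lemma}

\begin{proof}
Let $n=\lceil KL\rceil$, where $K\geq1$ is a large absolute constant. The other
constants in this proof do not depend on $K$. We write $z=x+i\tau$.

{\it Step 1. Making $\Theta$ close to $1$ near the positive axis.} Put
$v=(1-z)/(1+z)$. The compact set $v(Q)$ does not meet the real axis. Let
$\Omega_\rho$ be the closed region bounded by the ellipse with foci $\pm1$ and
sum of semiaxes $\rho$. Fix $\rho>1$ such that $\Omega_{\rho^2}$ does not meet
$v(Q)$. By (ii), $|\Theta^{\pm1}|\leq e^{CL}$ for $v\in\Omega_{\rho^2}$.

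By Bernstein's estimate \cite[Theorem 8.1]{Tr}, the expansion
$1/\Theta=\sum c_jT_j(v)$ in Chebyshev polynomials has
$|c_j|\leq2e^{CL}\rho^{-2j}$. The $c_j$ are real. Put
\[
G=\sum_{j\leq n}c_jT_j(v),\qquad R=\Theta G-1,\qquad \eta=\rho^{-n/2}.
\]
On $\Omega_\rho$ we have $|T_j|\leq\rho^j$, so
$|R|\leq Ce^{CL}\rho^{-n}\leq\eta$ there if $K$ is large. Consequently, for a
small absolute $\kappa\in(0,\frac14)$,
\be\label{sector}
|R(z)|\leq\eta\qquad\text{if }x\geq-\kappa,\ |\tau|\leq3\kappa(1+x).
\ee
Indeed, for such $z$ one has $|v(z)-v(x)|\leq8\kappa$ and
$-1<v(x)\leq1+3\kappa$.

For $x\geq-\frac13$ we have $|v|\leq2$ and $|T_j(v)|\leq5^j$. Using Cauchy's
estimates for $G$, conditions (i), (iii) and $L\leq n$, we find an absolute
$\Lambda>1$ such that $|G|,|R|\leq\Lambda^n$ for $x\geq0$, and
$|R^{(p)}(i\tau)|\leq\Lambda^n$ for $p\leq4$. Take $m=C_0n$, where the absolute
integer $C_0\geq3$ is so large that
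\be\label{m}
\Lambda^n\leq\eta\,(1+\kappa^2)^{(m-2)/2}.
\ee
Then, for $x\geq0$, $0<b\leq1$ and $p\leq4$,
\be\label{R}
|R(z)|\leq\eta\Big|1+\frac{i\tau}{x+b}\Big|^{m-2},\qquad
|R^{(p)}(i\tau)|\leq C\eta\Big|1+\frac{i\tau}{b}\Big|^{m-2}.
\ee
For $|\tau|\geq\kappa(1+x)$ this follows from \eqref{m}. For the other $\tau$
it follows from \eqref{sector} and Cauchy's estimates in discs of radius
$\kappa$.

{\it Step 2. Perturbation of gamma densities.} The probability density
$\gamma_b(s)=b^ms^{m-1}e^{-bs}/(m-1)!$, $s>0$, has the mean $m/b$ and the
Laplace transform $(1+z/b)^{-m}$. Put
\[
e_b(s)=\frac1{2\pi}\int_{-\infty}^\infty e^{zs}R(z)(1+z/b)^{-m}\,d\tau.
\]
This function is real, and by Cauchy's theorem it does not depend on $x\geq0$.
Since $1+z/b=(1+x/b)(1+i\tau/(x+b))$, the first estimate \eqref{R} gives
\[
|e_b(s)|\leq\tfrac12\eta\,e^{xs}b^m(x+b)^{1-m}.
\]
Letting $x\to\infty$, we get $e_b(s)=0$ for $s\leq0$. Taking $x=m/s-b$ and
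using $m!\leq e\,m^{m+1/2}e^{-m}$, we get
\be\label{near}
|e_b(s)|\leq2\eta\sqrt m\,\gamma_b(s),\qquad 0<s\leq m/b.
\ee
Next take $x=0$ and integrate by parts four times. By \eqref{R}, the fourth
derivative of $R(i\tau)(1+i\tau/b)^{-m}$ is bounded by
$C\eta(m/b)^4|1+i\tau/b|^{-2}$. Hence
\be\label{far}
|e_b(s)|\leq C\eta\,m^4b^{-3}s^{-4},\qquad s>0.
\ee
By Fourier inversion, the Laplace transform of $\gamma_b+e_b$ equals
$\Theta(z)G(z)(1+z/b)^{-m}$ for $x\geq0$.

{\it Step 3. Mixing.} The probability density
\[
P(s)=\int_0^12b\,\gamma_b(s)\,db
=\frac{2s^{-3}}{(m-1)!}\int_0^su^{m+1}e^{-u}\,du
\]
has the mean $2m$. For $s\geq m$ the last integral is at least $c(m+1)!$, by
the central limit theorem, so $P(s)\geq cm^2s^{-3}$. Use \eqref{near} for
$b\leq m/s$. The range $m/s<b\leq1$ occurs only if $s>m$, and by \eqref{far} it
contributes at most $C\eta m^3s^{-3}$ to the next integral. Thus, for all
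$s>0$,
\[
\int_0^12b\,|e_b(s)|\,db\leq C\eta m\,P(s).
\]
Since $\eta m=C_0n\rho^{-n/2}$, we can fix $K$ so that $C\eta m\leq\frac12$ and
$\eta\leq\frac12$. Then $k(s)=\int_0^12b\,(\gamma_b+e_b)(s)\,db$ lies between
$P/2$ and $3P/2$.

If $z\in Q$ and $x\geq0$, then $|1+z/b|\geq\sqrt2$. So, by \eqref{m}, the
Laplace transform of $k$ at $z$ is at most $\eta|\Theta(z)|$ in modulus. As
$\int k\geq\frac12$, a variable $X$ with the density $k/\int k$ satisfies the
required estimate, and $\E X\leq6m\leq CL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:3}]
By scaling we may assume $M=1$. Convergence of the integral forces
$\omega(0)=1$, so $2\omega\geq1$ on $[0,\frac12]$. The rest of the half-line is
covered by the intervals $[2N_j,4N_j]$, where $N_j=2^{j-2}$, $j\geq0$.

Fix $j$ and put $w(\tau)=2^{-j}\omega(N_j\tau)$ on $[2,4]$. Extend $w$ to
$[0,\infty)$ so that it grows with slope $1$ away from $[2,4]$ until it reaches
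$1$, and equals $1$ afterwards. Then extend it evenly. This function is
positive, $1$-Lipschitz, equal to $1$ for $|\tau|\notin(1,5)$, and
\be\label{lj}
l_j:=1+\int_1^5\log\frac1w\,d\tau\leq3+2j+
16N_j\int_{2N_j}^{4N_j}\log\frac1{\omega}\,\frac{d\lambda}{\lambda^2}.
\ee

We use a standard variant of Carleson's construction of smooth outer functions
\cite{C}. Bisect $[1,5]$ repeatedly, stopping at an interval $I$ as soon as its
length $d_I$ is at most $\min_Iw$. This gives a finite partition. Comparison
with the parent interval shows that $d_I\leq w\leq4d_I$ on $I$. Let $\tau_I$ be
the midpoint of $I$, and put
\[
\Psi(z)=\sum_Id_I\log\frac1{d_I}
\Big(\frac1{z+d_I-i\tau_I}+\frac1{z+d_I+i\tau_I}\Big),\qquad
\Theta=e^{-10\Psi}.
\]
The poles lie in $Q$, to the left of the imaginary axis. Moreover,
$\sum d_I\log(1/d_I)\leq\int_1^5\log(4/w)\,d\tau\leq6l_j$. So (i) holds, and
(ii) holds with $L=120l_j$.

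If $|\tau|\in I$, the term corresponding to $I$ gives
$\re\Psi(i\tau)\geq\frac45\log(1/d_I)$. Hence $|\Theta(i\tau)|\leq w(\tau)^8$
for all real $\tau$. Since $w(\tau)\leq4d_I+|\tau\mp\tau_I|$ for every $I$, all
poles are at distance at least $w(\tau)/5$ from $i\tau$. So, for
$1\leq p\leq4$,
\[
|\Psi^{(p)}(i\tau)|\leq Cl_jw(\tau)^{-2p},\qquad
|\Theta^{(p)}(i\tau)|\leq Cl_j^pw(\tau)^{8-2p}\leq Cl_j^4.
\]
Lemma \ref{L:3} applies with $L=Cl_j$. It gives $X_j\geq0$ with
$\E X_j\leq Cl_j$ and $|r_{X_j}|\leq w$ on $[2,4]$.

Take the $X_j$ independent and put $X=\sum_jX_j/N_j$. By \eqref{lj} and
\eqref{cond1}, $\E X\leq C$. For $\lambda\in[2N_j,4N_j]$ we have
$|r_X(\lambda)|\leq|r_{X_j}(\lambda/N_j)|\leq\omega(\lambda)$. This completes
the proof of Theorem \ref{T:3}.
\end{proof}

\section{Dampings which attain the lower bounds}\label{S:5}

Suppose that $X$ has a hazard rate $h$ and
\be\label{goal}
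\E X\leq CM,\qquad \varphi|r_X|\leq C\eps\quad\text{on }\Sigma.
\ee
If $a(s)=h(t-s)$ for $0\leq s\leq t$, then $X_{a,t}$ has the law of
$\min(X,t)$. Its characteristic function differs from $r_X$ by at most
$2\PP(X>t)$. Since $\varphi$ is bounded, the right side of \eqref{errbound} is
at most $C\eps$ for large $t$. So it is enough to achieve \eqref{goal}, with a
nondecreasing $h$ in the case of Theorem \ref{T:2}.

Below, $\zeta_1$ and $\zeta_2$ are exponential variables of mean $1$,
independent of each other and of all other variables. Adding an independent
variable does not increase the modulus of a characteristic function.

\begin{proof}[Proof of the upper bound in Theorem \ref{T:1}]
Let $\eps$ satisfy \eqref{cond1}. The function \eqref{omega} is positive and
$M$-Lipschitz, and $\varphi\omega\leq\eps$ on $\Sigma$. Let $Y$ be the variable
given by Theorem \ref{T:3}, and put $X=Y+M\zeta_1$. Then \eqref{goal} holds.
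The density of $X$ is $M^{-1}\PP(Y\leq x<X)$, so $X$ has a hazard rate
$h\leq1/M$. The proof of Theorem \ref{T:1} is complete.
\end{proof}

\begin{remark}\label{R:1}
For given $\Sigma$ and $\varphi$ there is a single damping, with $a(t)\to0$ and
$\int_0^\infty a\,dt=\infty$, which gives the error $C\eps_1(\delta)$ for all
$\delta\leq1$. Only the stopping time depends on $\delta$. This damping need
not be monotone or continuous.

Indeed, let $X_k$, $h_k$, $M_k$ correspond to $\delta=2^{-k}$ and
$\eps=2\eps_1(2^{-k})$, $k\geq1$. Then $M_k\to\infty$, because
$\eps_0(\delta)/\delta\to\infty$. Put $t_0=0$, $t_k=t_{k-1}+d_k$ with
$d_k\geq1$, and $a(s)=h_k(t_k-s)\leq1/M_k$ on $[t_{k-1},t_k)$. With
$\pi_k=\PP(X_k>d_k)$ and $X=X_{a,t_k}$, formula \eqref{S} gives
\[
|r_X-r_{X_k}|\leq2\pi_k,\qquad \E X\leq\E X_k+t_{k-1}\pi_k.
\]
Choose $d_k$ successively so large that $\pi_k\leq\frac12$ and \eqref{goal}
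holds for $X$. For $2^{-k}\leq\delta\leq2^{1-k}$ stop at $t_k$, and use
\eqref{errbound} and the fact that $\eps_1$ is nondecreasing.
\end{remark}

For Theorem \ref{T:2} we need a way to make a hazard rate monotone.

\begin{lemma}\label{L:4}
If $Y\geq0$ and $B:=\E e^Y<\infty$, then $Y+\zeta_1+B\zeta_2$ has a
nondecreasing, locally Lipschitz hazard rate $h$ with $h(0)=0$.
\end{lemma}

\begin{proof}
Let $k$ and $F$ be the density and the distribution function of $Y+\zeta_1$,
and let $S=1-F>0$. Then
\[
k(x)=\E[e^{Y-x};Y\leq x]\geq e^{-x}F(x),\qquad
S(x)=\E\min(1,e^{Y-x})\leq Be^{-x}.
\]
So $k\geq FS/B$. Put $I(x)=\int_0^xe^{-(x-s)/B}k(s)\,ds\leq F(x)$. The variable
$Y+\zeta_1+B\zeta_2$ has the density $I/B$ and the tail $S+I$, so
$h=B^{-1}I/(S+I)$. The functions $I$ and $S$ are Lipschitz, $I(0)=0$, and
almost everywhere
\[
S^2(I/S)'=k(S+I)-\frac{IS}B\geq\frac SB\big(F(S+I)-I\big)
=\frac{S^2}B(F-I)\geq0.
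\]
Hence $I/S$, and with it $h$, is nondecreasing.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T:2}]
Let $\eps$ satisfy \eqref{cond2}, and take $p_k$ of degree $n_k$ as in
\eqref{pk}. Then $p_1=1$. We may assume that the zeros of $p_k$ lie in $J_k$,
since moving a zero to the nearest point of $J_k$ does not increase $|p_k|$
there. For $j\geq0$ let $Z_j\subset[2^j,2^{j+1}]$ be the list of zeros of all
$p_k$ with $2^j<k\leq2^{j+1}$, and let $D_j$ be their number, counting
multiplicities. By \eqref{cond2}, $\sum_jD_j4^{-j}\leq4$.

Fix $j$, put $\beta=2^{-j}$, and form the Blaschke product
\[
\Theta(z)=\prod_{x'\in Z_j}
\frac{z-\beta-2i\beta x'}{z+\beta-2i\beta x'}\cdot
\frac{z-\beta+2i\beta x'}{z+\beta+2i\beta x'}.
\]
Its zeros and poles lie in $Q$. Outside $Q$ the logarithm of the modulus of
each of the $2D_j$ factors is at most $2\beta/\dist(z,Q)$ in absolute value. On
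the imaginary axis each factor has modulus $1$, and its $p$-th derivative is
bounded by $2\,p!\,\beta^{-p}$. Hence
$|\Theta^{(p)}(i\tau)|\leq C(1+D_j)^4\beta^{-4}\leq C2^{12j}$ for $p\leq4$. So
Lemma \ref{L:3} applies with $L=C(1+j+2^{-j}D_j)$ and gives a variable $X_j$.

Take the $X_j$ independent and put $W=\sum_j2^{-j}X_j$. Then $\E W\leq C$. If
$x\in J_k$ and $2^j<k\leq2^{j+1}$, then $z=\beta(1-2ix)\in Q$, and
\[
|\E e^{-(1-2ix)W}|\leq|\E e^{-zX_j}|\leq|\Theta(z)|
\leq\prod_{x'\in Z_j}\min\{1,|x-x'|\}\leq|p_k(x)|.
\]
Put $B=1/\E e^{-W}$, so that $1\leq B\leq e^{\E W}\leq C$. Let $Y$ have the law
$Be^{-s}\,\PP(W\in ds)$. Then $\E e^Y=B$ and $|r_Y(2x)|\leq B|p_k(x)|$ for
$x\in J_k$; for $k=1$ this is trivial. By \eqref{pk} the variable
\[
X=2M(Y+\zeta_1+B\zeta_2)
\]
satisfies \eqref{goal}. By Lemma \ref{L:4} its hazard rate $h$ is
nondecreasing, locally Lipschitz and zero at $0$.

Fix a large $t$ as above and put
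\[
a(s)=h(\max\{t-s,0\})+\alpha(1+s)^{-3/4},\qquad\alpha>0.
\]
This damping satisfies \eqref{ramm}. The last term does not increase
$\E X_{a,t}$, and it changes the characteristic function of $X_{a,t}$ by at
most $2\alpha t$. For small $\alpha$ the error is still at most $C\eps$. The
proof of Theorem \ref{T:2} is complete.
\end{proof}

\begin{remark}\label{R:2}
If $\varphi(\lambda)\leq\lambda^p$ for some $p>0$, then
$\eps_2(\delta)\leq K_p\,\delta^{p/(p+1)}$, where $K_p$ depends only on $p$.
Indeed, let $\eps=K\delta^{p/(p+1)}$, $K\geq1$. For $M\sigma\in J_k$ one has
$\varphi(\sigma)/\eps\leq k^pK^{-p-1}$. So $n_k=0$ for $k\leq K$, and
$n_k\leq1+p\log_2k$ for all $k$. Thus \eqref{cond2} holds for large $K$. For
$p>1$ this improves the rate $\delta^{1/2}$ of \cite[Remark 2]{R}.
\end{remark}

\section{DSM is not order optimal for differentiation of analytic
functions}\label{S:6}

Let $A=(-i\,d/dx)^{-1}$, so that solving $Au=f$ means differentiating $f$. In
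the space of $2\pi$-periodic $L^2$ functions with mean zero, $A$ is compact and
$\Sigma=\{1/j:j\geq1\}$. In $L^2(\mathbb R)$ it is unbounded and
$\Sigma=(0,\infty)$. The source function $\varphi(\lambda)=e^{-1/\lambda}$
describes solutions analytic in the strip $|\im x|<1$.

\begin{theorem}\label{T:4}
Let $\varphi(\lambda)=e^{-1/\lambda}$ and $\ell=\log(1/\delta)$, and let
$\delta$ be sufficiently small. If $\Sigma=\{1/j:j\geq1\}$, then
\be\label{circle}
\eps_0\asymp\delta\ell,\qquad\eps_1\asymp\delta\ell\log\ell,\qquad
\eps_2\asymp\delta\ell^{3/2}.
\ee
If $\Sigma=(0,\infty)$, then
\be\label{line}
\eps_0\asymp\delta\ell,\qquad\eps_1\asymp\eps_2\asymp\delta\ell^2.
\ee
\end{theorem}

We will use the following fact. Let $p$ be monic of degree $n$, and let the
gaps between the points $x_0<\dots<x_n$ be at least $\gamma>0$. The $n$-th
divided difference of $p$ equals $1$, so
\be\label{dd}
1\leq\sum_{j=0}^n\frac{|p(x_j)|}{\gamma^nj!\,(n-j)!}
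\leq e^{2/\gamma}\max_j|p(x_j)|.
\ee

\begin{proof}[Proof of Theorem \ref{T:4}]
For all $\sigma$ one has $\min\{e^{-1/\sigma},\delta/\sigma\}\leq\delta\ell$.
The choice $1/\sigma=\lfloor\ell/2\rfloor$ shows that
$\eps_0\asymp\delta\ell$ in both cases. Note also that
$\varphi(\sigma)\leq\delta\leq\eps$ if $\sigma\leq1/\ell$ and $M\geq1$. Such
$\sigma$ affect neither \eqref{omega} nor the numbers $n_k$ for which
$k\leq M/\ell$.

{\it The discrete case, $\eps_1$.} Let $M\geq2\ell$, and let $d(\lambda)$ be
the distance from $\lambda$ to $\{1/j:j\leq\ell\}$. Then
$\omega\geq\min\{1,Md\}$. A gap $[\frac1{j+1},\frac1j]$ with $j+1\leq\ell$
contributes to the integral in \eqref{cond1} at most
\[
(j+1)^2\int_{1/(j+1)}^{1/j}\log\frac1{d(\lambda)}\,d\lambda
\leq2\log\big(2ej(j+1)\big).
\]
The remaining two intervals contribute at most $(4\ell^2+1)/M$. So the integral
is at most $C\ell\log\ell$, and $\eps_1\leq C\delta\ell\log\ell$.

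Now let $M=\frac1{13}\ell\log\ell$ and $\lambda\in[2/\ell,4/\ell]$. The choice
$1/\sigma=\lfloor1/\lambda\rfloor$ gives
\[
\omega(\lambda)\leq Me^{-\ell/2}+CM\ell^{-2}\leq\ell^{-1/2}.
\]
The left side of \eqref{cond1} is then at least $\frac1{4\pi}\ell\log\ell>M$.
Hence $\eps_1\geq\frac1{13}\delta\ell\log\ell$.

{\it The discrete case, $\eps_2$.} Let $M=2\ell^{3/2}$, and let the zeros of
$p_k$ be the points $M/j\in J_k$ with $j\leq\ell$. Then $|p_k|\leq1$ on $J_k$,
and \eqref{pk} holds. Each point belongs to at most two intervals, so
$\sum n_k/k^2\leq2\sum_{j\leq\ell}j^2/M^2<1$. Hence
$\eps_2\leq2\delta\ell^{3/2}$.

Conversely, let \eqref{cond2} hold with $M\leq\ell^{3/2}$. Since
$\eps\geq\eps_2\geq c\eps_1$, we have $M\geq c\ell\log\ell$. The points $M/j$,
$j\leq\ell/2$, have gaps at least $\gamma=M/\ell^2$. At those of them which lie
in $J_k$, condition \eqref{pk} gives $|p_k|\leq Me^{-\ell/2}<e^{-2/\gamma}$. By
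\eqref{dd}, $n_k$ is at least the number of these points in $J_k$. Since
$\lceil M/j\rceil\leq2M/j$, we get
\[
1>\sum_k\frac{n_k}{k^2}\geq\sum_{j\leq\ell/2}\frac{j^2}{4M^2}
\geq\frac{c\ell^3}{M^2}.
\]
So $M\geq c\ell^{3/2}$, and \eqref{circle} follows.

{\it The continuous case.} If $M=\ell^2/20$, then
$\omega\leq Me^{-\ell/2}\leq e^{-\ell/3}$ on $[2/\ell,4/\ell]$. The left side
of \eqref{cond1} is at least $\ell^2/(6\pi)>M$, so
$\eps_1\geq\delta\ell^2/20$. If $M=5\ell^2$, then $n_k=0$ for $k\leq5\ell$, and
$n_k\leq\lceil\ell/\log2\rceil\leq2\ell$ for all $k$. So \eqref{cond2} holds
and $\eps_2\leq5\delta\ell^2$. Together with $\eps_1\leq C\eps_2$ this gives
\eqref{line} and completes the proof.
\end{proof}

\section{Operators for which monotone dampings are order optimal}\label{S:7}

The examples of Section \ref{S:6} lead to one more question: {\it for a given
operator, by what factor can the DSM with the best monotone damping fall behind
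the best method?} The answer depends only on the number
\[
D:=\sup_{s>0}\#\big(\Sigma\cap[s,2s]\big)\leq\infty.
\]

\begin{theorem}\label{T:5}
Let $A$ be selfadjoint with nonclosed range. Then
\[
\frac18\sqrt D\leq\sup_{\varphi,\,\delta}
\frac{\eps_2(\delta)}{\eps_0(\delta)}\leq2\sqrt D,
\]
where the supremum is over all $\delta>0$ and all $\varphi$ as in Assumption
{\rm A)}. In particular, monotone dampings give the optimal order uniformly in
$\varphi$ and $\delta$ if and only if $D<\infty$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:5}]
Let $D<\infty$, $K=2\sqrt D$ and $\eps=K\eps_0$. If $\sigma\in\Sigma$ and
$\varphi(\sigma)>\eps$, then $\delta/\sigma\leq\eps_0$ by \eqref{eps0}, that
is, $M\sigma\geq K$. Let the zeros of $p_k$ be those of these points $M\sigma$
which lie in $J_k$. Then $|p_k|\leq1$ on $J_k$, condition \eqref{pk} holds, and
\[
\sum_k\frac{n_k}{k^2}\leq2\sum_{j\geq0}\frac{D}{(2^jK)^2}=\frac23.
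\]
This gives the upper bound.

For the lower bound take distinct points
$\sigma_1,\dots,\sigma_d\in\Sigma\cap[s,2s]$. For a small $\delta$ choose
$\varphi$ equal to $1$ on $[s,\infty)$ and at most $\delta/s$ on $[0,s/2]$.
Then $\eps_0\leq2\delta/s$. Suppose that \eqref{cond2} holds with
$M\leq\sqrt d/(4s)$, so that $\eps\leq\delta\sqrt d/(4s)<1$. Since $n_1=0$, we
have $M\sigma_j>1$ for all $j$, and so $M>1/(2s)$. Thus the gaps between the
points $M\sigma_j$ are bounded below independently of $\delta$ and $M$.

If $\delta$ is small enough, \eqref{pk} and \eqref{dd} show that $n_k$ is at
least the number of these points in $J_k$. As
$\lceil M\sigma_j\rceil\leq4Ms\leq\sqrt d$, the sum in \eqref{cond2} is at
least $1$, a contradiction. Hence
$\eps_2\geq\delta\sqrt d/(4s)\geq\eps_0\sqrt d/8$. Taking the supremum over the
possible $d$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

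\bibitem{BP} R.~E. Barlow and F. Proschan, {\it Mathematical Theory of
Reliability}, Wiley, New York, 1965.

\bibitem{BE} W. Bergweiler and A. Eremenko, Distribution of zeros of
polynomials with positive coefficients, Ann. Acad. Sci. Fenn. Math. 40 (2015),
375--383.

\bibitem{BDES} R. Bo\c{t}, G. Dong, P. Elbau and O. Scherzer, Convergence rates
of first and higher order dynamics for solving linear ill-posed problems,
arXiv:1812.09343.

\bibitem{BN} R.~I. Bo\c{t} and D.-K. Nguyen, Tikhonov regularization of
monotone operator flows not only ensures strong convergence of the trajectories
but also speeds up the vanishing of the residuals, arXiv:2406.00852.

\bibitem{C} L. Carleson, Sets of uniqueness for functions regular in the unit
circle, Acta Math. 87 (1952), 325--345.

\bibitem{CPS} R. Cominetti, J. Peypouquet and S. Sorin, Strong asymptotic
convergence of evolution equations governed by maximal monotone operators with
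Tikhonov regularization, J. Differential Equations 245 (2008), 3753--3763.

\bibitem{K} P. Koosis, {\it The Logarithmic Integral I}, Cambridge University
Press, Cambridge, 1988.

\bibitem{MP} P. Math\'e and S.~V. Pereverzev, Geometry of linear ill-posed
problems in variable Hilbert scales, Inverse Problems 19 (2003), 789--803.

\bibitem{Pl} R. Plato, Converse results, saturation and quasi-optimality for
Lavrentiev regularization of accretive problems, arXiv:1607.04879.

\bibitem{P} H. Poincar\'e, Sur les \'equations alg\'ebriques, C. R. Acad. Sci.
Paris 97 (1883), 1418--1419.

\bibitem{R} A.~G. Ramm, Dynamical systems method for solving linear ill-posed
problems, arXiv preprint, January 2006.

\bibitem{SPR} J.~J. Suh, J. Park and E.~K. Ryu, Continuous-time analysis of
anchor acceleration, arXiv:2304.00771.

\bibitem{Tr} L.~N. Trefethen, {\it Approximation Theory and Approximation
Practice}, SIAM, Philadelphia, 2013.

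\end{thebibliography}

\end{document}
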